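# Optimal Orders of Convergence for Quadratic Problems on the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton method of Edelman, Arias, and Smith converges quadratically on the Stiefel manifold $V_{n,p}$. We prove that this order cannot be improved for quadratic objective functions when $p\ge2$. The competing algorithms reach the Hessian through Newton equations and matrix products, and may use randomization, unlimited memory, and unlimited exact arithmetic. The bound holds with high probability for a small random perturbation of any problem with a strictly convex Lagrangian, provided $n$ exceeds a constant multiple of the number of queries. On the sphere, $p=1$, the optimal order in the same model is $1+\sqrt2$. For the orthogonal Procrustes problem with $p\ge2$ and bounded shifts, the optimal order lies between $2$ and $2(3/2)^{1/p}$, so cubic convergence is impossible. If only Sylvester equations may be solved, it falls to $1+\Theta(\log p/p)$.

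**Key words.** Newton's method, Stiefel manifold, Procrustes problem, Sylvester equation, order of convergence, lower bounds

**AMS subject classifications.** 49M15, 65F30, 65Y20, 90C20

## 1. Introduction

Edelman, Arias, and Smith [9] test their Newton methods on two quadratic functions of an $n$-by-$p$ matrix $Y$ with $Y^TY=I$. For the trace function on the Grassmann manifold, a step is one Sylvester equation and convergence is cubic. For the Procrustes function on the Stiefel manifold, a step is a more complicated linear equation and convergence is only quadratic.

The Stiefel algorithm thus seems open to improvement in two ways. A better metric, a better estimate of the Lagrange multipliers, or the use of all previous iterates might raise its order. A few Sylvester equations might also take the place of its Newton equation. We show how far each improvement can go.

We count linear equations of a general form that includes both kinds. Between equations, an algorithm may multiply by the Hessian $s$ times and compute whatever it likes. The test problem is a small Gaussian perturbation of a well-conditioned problem whose Lagrangian is strictly convex. For $k$ equations we need $n\ge Csk$. Some such condition is unavoidable, since $np$ products reveal the whole problem. In this setting our results are as follows.

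1. For quadratic functions on $V_{n,p}$ with $p\ge2$, every algorithm has error at least $n^{-Cs2^k}$ with high probability. The Newton method of [9] has error at most $n^{-c2^k}$, so its order is optimal (Theorem 3.1).

2. For $p=1$, both bounds hold with $1+\sqrt2$ in place of $2$. Here an interpolation method with memory is optimal (Theorem 3.2).

3. The Procrustes Hessian acts identically on all columns, and an algorithm may exploit this. If its shifts have norm at most $n$, its order is still at most $2(3/2)^{1/p}$ for $p\ge 2$. This is less than $2.29$ for the value $p=3$ used in [9] (Theorem 3.4).

4. With Sylvester equations in place of Newton equations, the optimal order for the Procrustes problem is $1+\Theta(\log p/p)$. Each doubling of the number of correct digits then takes $\Theta(p/\log p)$ equations on average (Theorem 3.5).

Section 2 describes the set of problems that an algorithm cannot yet tell apart. Section 3 derives the orders from this description. We discuss the literature in §4, where it can be compared with the precise model.

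## 2. Geometric Foundation for the Lower Bounds

Matrices carry the inner product $\langle X,X'\rangle=\operatorname{tr}X^TX'$ and its norm. Operators carry the operator norm unless marked $F$. We write $\operatorname{sym}M=(M+M^T)/2$, and $\mathrm{sv}_j$ for the $j$th largest singular value.

The letters $C,c$ denote positive constants that depend only on $p$ and the parameter $\kappa$ below. They may change from line to line. We write $a\gtrsim b$ for $a\ge n^{-C}b$.

### 2.1. Quadratic Problems on the Stiefel Manifold

Let $A$ be a symmetric operator on $\mathbb R^{n\times p}$. We minimize
$$F(X)=\tfrac12\langle X,AX\rangle-\langle B,X\rangle,\qquad X^TX=I.$$
In the *general case* $A$ is arbitrary. In the *Procrustes case* it is left multiplication by a symmetric $n$-by-$n$ matrix. Our $A$ and $B$ are then the $A^TA$ and $A^TB$ of [9, §3.2].

For a symmetric $p$-by-$p$ matrix $\Sigma$, write $(A-\Sigma)X=AX-X\Sigma$. The problem is *$\kappa$-regular* if $\|A\|,\|B\|\le\kappa$ and there are $Y\in V_{n,p}$ and a symmetric $\Lambda$ with
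$$(A-\Lambda)Y=B,\qquad A-\Lambda\succeq1/\kappa.\tag{2.1}$$
Then $F(X)-F(Y)=\frac12\langle X-Y,(A-\Lambda)(X-Y)\rangle$ on $V_{n,p}$, so $Y$ is the unique minimizer. Also $\|\Lambda\|\le C$.

For symmetric $M$ put
$$W_M=(A-\Lambda)^{-1}(YM),\qquad H(M)=\operatorname{sym}(Y^TW_M).$$
Since $\langle M',H(M)\rangle=\langle YM',(A-\Lambda)^{-1}YM\rangle$, the operator $H$ is symmetric and $c\preceq H\preceq C$.

Let $Y(\Sigma)=(A-\Sigma)^{-1}B$. The map $\Sigma\mapsto Y(\Sigma)^TY(\Sigma)$ has derivative $2H$ at $\Lambda$. By the implicit function theorem, all problems within distance $c$ of $A$ are $2\kappa$-regular, and $(Y,\Lambda)$ depends smoothly on the operator there, with Lipschitz constant $C$.

Differentiate (2.1) in the direction $\dot A=E$ and take the inner product with $W_M$. Because $Y^T\dot Y$ is skew-symmetric, we obtain
$$\langle H(M),\dot\Lambda\rangle=\langle W_M,EY\rangle.\tag{2.2}$$

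To treat both cases together, we regard $A$ as an operator on $\mathcal E=\mathbb R^{n\times q}$. Here $q=p$ in the general case and $q=1$ in the Procrustes case. The *random problem centered at* a $\kappa$-regular pair $(A_0,B)$ is
$$A=A_0+n^{-3}G,$$
where $G$ is a standard Gaussian element of the space of symmetric operators on $\mathcal E$, with the Frobenius inner product. The algorithm knows $A_0$ and $B$. By Markov's inequality, $A$ lies in
$$\Omega=\{A:\|A-A_0\|_F<1/n\}$$
with probability at least $1-p^2/n^2$. For $n\ge C$, all problems in $\Omega$ are $2\kappa$-regular.

### 2.2. Newton Systems

An algorithm may make two kinds of query.

- A *product* names $X\in\mathbb R^{n\times p}$ and receives $AX$.
- A *Newton system* names a symmetric shift $\Sigma$, a subspace $\mathcal S\subset\mathbb R^{n\times p}$ of dimension at most $s$, and $\dim\mathcal S$ affine equations in the pair $(\Delta,A\Delta)$. Together with
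$$A\Delta-\Delta\Sigma\in\mathcal S,\tag{2.3}$$
these form a square linear system for $\Delta$. The answer is $(\Delta,A\Delta)$, or a report that the system is singular.

A *$(k,s)$-algorithm*, where $k,s\ge1$, solves $k$ Newton systems. It makes at most $s$ products before each system and after the last, and then returns a matrix $\hat Y$. Its choices are arbitrary measurable functions of earlier answers and a random seed.

The Newton equation of [9, §3.2] at an iterate $Y_j$ has this form. Take
$$F_Y=AY_j-B,\qquad\Sigma=\operatorname{sym}(Y_j^TF_Y),\qquad\mathcal S=\{Y_jM+F_YM':M,M'\in\mathbb R^{p\times p}\}.$$
Every term of that equation other than $A\Delta-\Delta\Sigma$ lies in $\mathcal S$. Its remaining components and the tangency condition supply the affine equations. Thus $s=2p^2$ suffices. A *Sylvester equation* $A\Delta-\Delta\Sigma=Z$ is the special case $\mathcal S=\operatorname{span}Z$, with the coefficient of $Z$ fixed.

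From now on $n\ge Csk$. In the lower bounds we fix the seed, and we count the output $\hat Y$ as the argument of one final product.

### 2.3. The Leaf of Consistent Problems

At any stage, let $\mathcal V\subset\mathcal E$ be spanned by the matrices $X$ and $\Delta$ that have occurred, or by their columns if $q=1$. Let $P$ be the orthogonal projector onto $\mathcal V^\perp$. A superscript $+$ refers to the stage after the next query.

The answers determine $A$ on $\mathcal V$. They therefore confine $A$ to the affine space
$$\mathcal L=\{A+E:E=E^T=PEP\},$$
which we call the *leaf*. The solution of a Newton system depends on $A$, so the conditional law on the leaf need not be Gaussian. The next lemma shows that it remains spread out.

**Lemma 2.1.** *Given the answers so far, $A$ has a density on $\mathcal L$ proportional to $|\pi|\gamma$. Here $\gamma$ is the original Gaussian density and $\pi$ is a polynomial of degree at most $\operatorname{codim}\mathcal L$. In any orthonormal coordinates on $\mathcal L$, each coordinate has conditional density at most $n^C$ given the others. Any $m$ coordinates have joint density at most $n^{Cm}$.*

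*Proof.* We use induction on the number of queries. A product restricts the density to an affine subspace, which preserves its form.

For a Newton system, the determinant is a polynomial on $\mathcal L$. If it vanishes identically, the answer carries no information. Otherwise let $\mathcal O\subset\mathcal L$ be the set where it is nonzero and $\dim\mathcal V^+$ is maximal. This set is open and has full measure.

If $A''\in\mathcal O$ agrees with $A'\in\mathcal O$ on $\mathcal V^+(A')$, then the solution for $A'$ also solves the system for $A''$. Conversely, equal answers imply this agreement. So the sets of constant answer are the sets $\mathcal O\cap\mathcal L^+(A')$. All these leaves have the same dimension $d$.

Through a point $A'\in\mathcal O$, choose a small piece $\mathcal T\subset\mathcal O$ of an affine space complementary to $\mathcal L^+(A')$. For $t\in\mathcal T$, choose smoothly a linear isometry $J_t$ from $\mathbb R^d$ onto the directions of $\mathcal L^+(t)$. Put $\Theta(t,x)=t+J_tx$.

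Each leaf $\mathcal L^+(t)$ meets $\mathcal T$ only once, so $\Theta$ is injective on $\Theta^{-1}(\mathcal O)$. Its image there is a union of sets of constant answer and contains a neighborhood of $A'$. Countably many such images cover $\mathcal O$.

For fixed $t$, the Jacobian determinant of $\Theta$ is a polynomial in $x$ of degree at most $\dim\mathcal T=\dim\mathcal L-d$. By change of variables, conditioning on $t$ multiplies the old density by the absolute value of this polynomial. This proves the first assertion.

On a line, after translation and scaling by $n^3$, the density is proportional to $|f|$, where $f$ is a polynomial of degree $D\le(np)^2$ times $e^{-t^2/2}$. Thus $f$ is a combination of $D+1$ orthonormal Hermite functions, each bounded by $1$ in absolute value [11]. Hence
$$\|f\|_\infty^2\le(D+1)\|f\|_2^2\le(D+1)\|f\|_\infty\|f\|_1.$$
The conditional density is therefore at most $(D+1)n^3$. Averaging gives the same bound when conditioning on fewer coordinates. The chain rule then gives the joint bound. ∎

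### 2.4. Chains

Fix a stage and the next query. Let $\mathcal K\subset\mathbb R^n$ be spanned by the columns of $B$, of all earlier $X,AX,\Delta,A\Delta$, and of the new $X$ or the elements of the new $\mathcal S$. This space is known before the answer arrives, and $\dim\mathcal K\le Csk$.

Let $Q$ be left multiplication by the projector onto $\mathcal K^\perp$. It commutes with right multiplications, and
$$QP=Q,\qquad QAP=QA,\qquad QB=0.$$

A *chain* is a sequence $u_1,\dots,u_r\in\mathcal V^\perp$, with $r\le p^2+2p$, such that
$$QAu_i=\sum_{j\le i}Qu_jT_{ji}\tag{2.4}$$
for some $q$-by-$q$ matrices $T_{ji}$ with $\|T_{ii}\|\le n$. For example, in the general case $PY,PW_M$ is a chain. We show that chains stay away from everything the algorithm knows.

**Lemma 2.2.** *There is an $\eta=n^{-C}$ with the following property. Apart from an event of conditional probability at most $n^{-3}$, if $A\in\Omega$, then every $u$ in the span of any chain satisfies*
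$$\mathrm{sv}_{\min}(Qu)\ge\eta\|u\|.\tag{2.5}$$

*Proof.* The Gram–Schmidt process, with dependent terms dropped, turns a chain into an orthonormal chain with the same span. It suffices to prove $\mathrm{sv}_{\min}(QU)\ge\eta_r=n^{-C}$ for orthonormal chains of length $r$, where $U=[u_1\cdots u_r]$ is $n$-by-$rq$.

We use induction on $r$. The result for shorter chains, together with (2.4), bounds all $\|T_{ji}\|$ by some $R=n^C$.

Put $\nu=\dim\mathcal K$. Consider all triples $(U,T,a)$ in which the $u_i\in\mathcal V^\perp$ are orthonormal, $\|T_{ji}\|\le R$, and $a\in\mathbb R^{rq}$ is a unit vector with $\|QUa\|\le\eta_r$. For fixed $a$, the matrix $U$ is within $\eta_r$ of a subspace of dimension $nrq-(n-\nu)$. The set of triples therefore has a $C\eta_r$-net, contained in the set, of size at most
$$(CR/\eta_r)^{\,nrq-(n-\nu)+rq+r^2q^2}.$$
If (2.4) holds for some triple and $A\in\Omega$, it holds to within $CR\eta_r$ at some net point.

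Fix a net point. Choose $(n-\nu)q-r$ orthonormal elements $v_j$ of the range of $Q$ that are orthogonal to all the $u_i$. The numbers $\sqrt2\langle v_j,Au_i\rangle$ are orthonormal coordinates on $\mathcal L$. The approximate equations confine each of them to a fixed interval of length $CR\eta_r$. By Lemma 2.1, this has probability at most $(n^C\eta_r)^{r((n-\nu)q-r)}$.

Summing over the net bounds the failure probability by
$$n^{Cn}\,\eta_r^{\,n-\nu(rq+1)-r^2-rq-r^2q^2}\le n^{Cn}\eta_r^{n/2},$$
because $n\ge Csk$. A sufficiently small power $\eta_r=n^{-C'}$ completes the induction. ∎

For a product query, $Q$ annihilates $\mathcal V^+$. Hence
$$\|P^+u\|\ge\|Qu\|\ge\eta\|u\|\tag{2.6}$$
on the span of any chain. A product can shrink lengths, areas, and volumes there by at most a factor $n^C$.

### 2.5. Uncertainty of the Multiplier

Let $\nabla$ denote the gradient with respect to $A$ along the leaf. A quantity cannot be guessed much more accurately than the size of this gradient.

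**Lemma 2.3.** *Let $\sigma\in\mathbb R$, $h>0$, and a rational function $\psi$ of degree at most $Cn$ be determined by the answers so far. Let $g=\psi(\Lambda)$, or let $g=\psi(\lambda,\xi)$, where $\lambda$ is a simple eigenvalue of $\Lambda$ and $\xi$ is a unit eigenvector, both chosen smoothly on $\Omega$. For $t>0$, the conditional probability that*
$$A\in\Omega,\qquad\|\nabla g\|\ge h,\qquad|g-\sigma|\le th$$
*is at most $n^Ct$.*

*Proof.* On this event, one of the at most $(np)^2$ coordinate derivatives of $g$ has modulus at least $h/(np)$. Restrict to a line $A(x)$ in that coordinate direction.

We count the points with $A(x)\in\Omega$, $g=v$, and $dg/dx\ne0$, for a given value $v$. Clearing denominators in $Y(\Lambda)^TY(\Lambda)=I$ gives $p(p+1)/2$ equations of degree at most $2np$ in $(x,\Lambda)$. Adjoin the equation $\psi=v$, with its denominator cleared. In the second case, also adjoin $\Lambda\xi=\lambda\xi$ and $\xi^T\xi=1$.

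Each point being counted is a nonsingular solution of this square system, since $H$ is invertible, $\lambda$ is simple, and $dg/dx\ne0$. Bézout's theorem bounds the number of such solutions by $n^C$.

The integral of $|dg/dx|$ over the relevant part of the line is thus at most $2th\,n^C$. That part therefore has length at most $n^Ct$. Apply Lemma 2.1 and sum over the coordinates. ∎

Unless stated otherwise, we take $t=n^{-C}$ small enough that this probability is at most $n^{-5}$. There are at most $n$ queries, and we use Lemma 2.3 at most $Cn$ times per query. With probability at least $1-1/n$, therefore, $A\in\Omega$ and no exceptional event of Lemma 2.2 or 2.3 occurs. The lower bounds below are proved on this event.

## 3. Orders of Convergence

### 3.1. Newton Systems on the Stiefel Manifold

The distance $\|PY\|$ measures the algorithm's error. By (2.2), the uncertainty of its next shift involves $PW_M$ as well. We follow both at once through the area they span.

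**Theorem 3.1.** *Let $p\ge2$ and $n\ge Csk$. Consider the general random problem centered at any $\kappa$-regular pair. Every $(k,s)$-algorithm satisfies*
$$\|\hat Y-Y\|\ge n^{-Cs2^k}$$
*with probability at least $1-1/n$. For $A\in\Omega$, the Newton method of [9], started at the minimizer for $A_0$, has error at most $n^{-c2^k}$ after $k$ steps.*

*Proof.* Put $z=PY$, $w_M=PW_M$, and
$$\Phi=\max_{\|M\|=1}\|z\wedge w_M\|,$$
where the norm of a wedge product is the volume spanned by its factors. Taking $E$ proportional to $z\otimes w_M+w_M\otimes z$ in (2.2) shows that some entry of $\Lambda$ satisfies
$$\|\nabla\Lambda_{ab}\|\ge c\,\|z\|\max_{\|M\|=1}\|w_M\|\ge c\,\Phi.\tag{3.1}$$

Let a bar denote the component orthogonal to $z$. The chain relations are
$$Q(A-\Lambda)z=0,\qquad Q(A-\Lambda)\bar w_M=QzM.$$
Together with (2.5), they give
$$\|\bar w_M\|\gtrsim\|z\|\,\|M\|.\tag{3.2}$$
In particular $\Phi\gtrsim1$ initially. By (2.6), a product gives $\Phi^+\gtrsim\Phi$. We claim that a Newton system gives
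$$\Phi^+\gtrsim\Phi\,\min(1,\|\Sigma-\Lambda\|).\tag{3.3}$$

We may assume $\mathcal V^+\ne\mathcal V$. Put $x=P\Delta/\|P\Delta\|$, so that
$$\Phi^+=\|z\|\max_{\|M\|=1}\|\bar x\wedge\bar w_M\|.$$
Since $p\ge2$, the map $M\mapsto\bar w_M$ has at least two singular values. Write the first two singular triples as $\bar w_{M_i}=g_iv_i$. Then $\Phi=g_1\|z\|$, and $g_2\gtrsim\|z\|$ by (3.2).

Decompose $x=\alpha z+\beta v_1+\zeta$ with $\zeta\perp z,v_1$. Testing with $M_1$ gives $\Phi^+\ge\|z\|g_1\|\zeta\|$. Testing with $M_2$ gives $\Phi^+\ge\|z\|g_2|\beta|$. Therefore
$$\Phi^+/\Phi\gtrsim\|\zeta\|+|\beta|\,\|z\|/g_1.\tag{3.4}$$

If $\|\zeta\|\ge\eta/4$, this proves (3.3). Otherwise apply (2.5) to $x-\zeta$, which lies in the span of the chain $z,w_{M_1}$. This gives $\mathrm{sv}_{\min}(Qx)\ge\eta/2$. By (2.3) we have $Q(A-\Sigma)x=0$, and so
$$Qx(\Sigma-\Lambda)=Q(A-\Lambda)x=(\beta/g_1)\,QzM_1+Q(A-\Lambda)\zeta.$$
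The left side has norm at least $\frac\eta2\|\Sigma-\Lambda\|$. The right side has norm at most $C$ times the right side of (3.4). This proves (3.3).

Now define $h_1=n^{-Cs}$ and $h_{j+1}=n^{-Cs}h_j^2$. Suppose $\Phi\ge h_j$ just before the $j$th system. By (3.1) and Lemma 2.3, applied to each entry of $\Lambda$, we have $\|\Sigma-\Lambda\|\gtrsim h_j$. By (3.3), $\Phi\ge h_{j+1}$ after this system and the products that follow it. At the end $\hat Y\in\mathcal V$, so
$$\|\hat Y-Y\|\ge\|z\|\ge c\,\Phi\ge c\,h_{k+1}\ge n^{-Cs2^k}.$$

For the upper bound, we need only check that the quadratic convergence in [9] is uniform in $n$. At $Y$, the Riemannian Hessian is the quadratic form of $A-\Lambda$ on the tangent space, so its inverse is bounded by $C$. The Newton map is built from the inverse Hessian, fixed polynomial expressions, and the geodesic step
$$X\mapsto\exp(\Delta X^T-X\Delta^T-XX^T\Delta X^T)X.$$
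Its second derivative is therefore bounded by $C$ within distance $c$ of $Y$. Its first derivative vanishes at $Y$. The errors satisfy $\epsilon_{j+1}\le C\epsilon_j^2$ and $\epsilon_0\le C/n$, which gives the bound. ∎

### 3.2. Newton Systems on the Sphere

When $p=1$ there is no second singular value, and the preceding argument fails. A faster method does exist. Write $y,\lambda$ for $Y,\Lambda$, and put
$$x(t)=(A-t)^{-1}B,\qquad\phi(t)=B^Tx(t).$$
One solve gives both $\phi(t)$ and $\phi'(t)=x(t)^Tx(t)$. The multiplier solves $\phi'(\lambda)=1$.

> **Interpolation Method on the Sphere**
>
> - Let $\sigma_1$ be the multiplier for $A_0$. Let $\mathcal I=[\sigma_1-C/n,\sigma_1+C/n]$, which contains $\lambda$. Let $\sigma_2$ be its right endpoint.
> - For $j=1,\dots,k$:
>   - Solve $(A-\sigma_j)x_j=B$.
>   - If $j\ge2$, let $\phi_j$ be the polynomial of degree less than $2j$ that matches $\phi$ and $\phi'$ at $\sigma_1,\dots,\sigma_j$. Let $\sigma_{j+1}$ minimize $\phi_j(t)-t$ on $\mathcal I$. If $\sigma_{j+1}$ equals an earlier $\sigma_i$, return $x_i$.
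> - Return the value at $\sigma_{k+1}$ of the polynomial interpolating the pairs $(\sigma_i,x_i)$.

**Theorem 3.2.** *Let $p=1$ and $n\ge Csk$. Consider the random problem centered at any $\kappa$-regular pair. Every $(k,s)$-algorithm has error at least $n^{-Cs(1+\sqrt2)^k}$ with probability at least $1-1/n$. For $A\in\Omega$, the interpolation method has error at most $n^{-c(1+\sqrt2)^k}$.*

*Proof of the upper bound.* The functions $x$ and $\phi$ are analytic and bounded by $C$ on a disc of radius $c$ about $\lambda$. Also $\phi''\ge c$ on $\mathcal I$. Hermite's remainder formula gives
$$\phi(t)-\phi_j(t)=g_j(t)\prod_{i\le j}(t-\sigma_i)^2,$$
with $|g_j|\le C^j$ on a smaller fixed disc. Hence $\phi_j''\ge c/2$ on $\mathcal I$ for $j\ge2$ and $n\ge C$.

A repeated node satisfies the optimality condition for $\phi(t)-t$, so it equals $\lambda$. Otherwise the errors $\delta_i=|\sigma_i-\lambda|$ satisfy
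$$\delta_{j+1}\le C|\phi_j'(\lambda)-1|\le C^j\max_{i\le j}\ \delta_i\prod_{i'\le j,\ i'\ne i}\delta_{i'}^2.$$

Set $\theta_1=\theta_2=n^{-1/2}$ and $\theta_{j+1}=\theta_j(\theta_1\cdots\theta_{j-1})^2$. For a large constant $C_1$, induction gives $\delta_j\le\theta_j/C_1$. The remainder formula for $x$ bounds the final error by
$$C^k\prod_{i\le k}|\sigma_{k+1}-\sigma_i|+C\delta_{k+1}\le2\theta_k.$$
The numbers $L_j=-\log\theta_j$ satisfy $L_{j+1}=2L_j+L_{j-1}$, whose dominant root is $1+\sqrt2$. ∎

*Proof of the lower bound.* Put $W=(A-\lambda)^{-1}y$. Inequalities (3.1) and (3.2) remain valid for $p=1$. At the initial stage, (3.2) gives $\|\alpha y+\beta W\|\gtrsim|\alpha|+|\beta|$. Define $T$ on this plane by
$$Ty=\lambda y,\qquad TW=\lambda W+y.$$

For a Newton system with shift $\sigma$, the operator $Q(A-\sigma)$ annihilates $\mathcal V^+$. On the plane it agrees with $Q(T-\sigma)$. By (2.5), every $u$ in the plane satisfies
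$$\|P^+u\|\gtrsim\|P(T-\sigma)u\|/(1+|\sigma|).\tag{3.5}$$

Let $\sigma_1,\sigma_2,\dots$ be the algorithm's shifts, and put $\omega_j(t)=\prod_{i\le j}(t-\sigma_i)/(1+|\sigma_i|)$. We have $\omega_j(T)W=\omega_j(\lambda)W+\omega_j'(\lambda)y$. Iterating (3.5) and (2.6) through $j$ systems and the accompanying products gives
$$\|Py\|\ge n^{-Cs(j+1)}|\omega_j(\lambda)|,\qquad\|PW\|\ge n^{-Cs(j+1)}\bigl(|\omega_j(\lambda)|+|\omega_j'(\lambda)|\bigr).\tag{3.6}$$

For a large constant $C_2$, put
$$h_1=n^{-C_2s},\qquad h_{j+1}=n^{-C_2s(j+1)}h_j(h_1\cdots h_{j-1})^2.$$
We claim that $\lambda$ is at distance at least $h_j$ from $\sigma_j$ and from every zero of $\omega_j'$. These points are real and are known before the $j$th system is answered. For $j=1$, the claim follows from (3.1), (3.6), and Lemma 2.3.

Assume the claim through index $j$. By the same three facts, it follows for $j+1$ once we show
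$$|\omega_j(\lambda)|\bigl(|\omega_j(\lambda)|+|\omega_j'(\lambda)|\bigr)\ge c^jh_j(h_1\cdots h_{j-1})^2.\tag{3.7}$$
Let $\sigma_i$ be the nearest of the first $j$ shifts to $\lambda$, at distance $\delta\ge h_i\ge h_j$. If $\delta\ge1$, then $|\omega_j(\lambda)|\ge c^j$ and (3.7) holds.

Suppose $\delta<1$. Since $|\lambda-\sigma_j|\ge\delta\ge h_i$, we have
$$|\omega_j(\lambda)|/\delta\ge c^jh_1\cdots h_{j-1}.$$
On $|t-\lambda|\le h_j/2$, the function $\omega_j'/\omega_j$ has no zero or pole. Its derivative there is $-\sum_{i'}(t-\sigma_{i'})^{-2}\le-4/(9\delta^2)$. Hence
$$|\omega_j'(\lambda)/\omega_j(\lambda)|\ge2h_j/(9\delta^2).$$
These two estimates give (3.7), and the claim follows.

The final error is at least $\|Py\|\ge n^{-Csk}h_1\cdots h_k$. For $j\ge2$, the numbers $L_j=-\log h_j$ satisfy $L_{j+1}=2L_j+L_{j-1}+C_2s\log n$. This gives the stated bound. ∎

### 3.3. The Orthogonal Procrustes Problem

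In the Procrustes case, one answer reveals $A$ on $p$ separate columns, and the analysis splits according to the eigenvalues of $\Lambda$. We construct a problem in which each eigenvalue is sensitive to every column.

Let $p\ge2$. Let $\mathbf 1\in\mathbb R^p$ be the vector of ones, let $I_{n,p}$ be the first $p$ columns of the identity, and put $u_0=I_{n,p}\mathbf 1/\sqrt p$. Take
$$A_0=I-\tfrac23u_0u_0^T,\qquad\Lambda_0=\varepsilon\operatorname{diag}(1,\dots,p),\qquad B=A_0I_{n,p}-I_{n,p}\Lambda_0.\tag{3.8}$$
For small $\varepsilon=\varepsilon(p)>0$, this problem is $\kappa(p)$-regular with minimizer $I_{n,p}$, and $\mathrm{sv}_p(B)\ge c$.

For $A\in\Omega$ and $n\ge C$, the eigenvalue $\lambda_l$ of $\Lambda$ is within $\varepsilon/8$ of $\varepsilon l$. The intervals $\mathcal I_l=[\varepsilon(l-\frac14),\varepsilon(l+\frac14)]$ are disjoint, and $A-t\succeq c$ on each of them. Let $\xi_l$ be the unit eigenvectors of $\Lambda$, and put
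$$b_l=B\xi_l,\qquad R_l=(A-\lambda_l)^{-1},\qquad y_l=Y\xi_l=R_lb_l.$$
We express $p$-vectors and $p$-by-$p$ matrices in this eigenbasis, with coordinate vectors $e_l$.

#### 3.3.1. The Gradient of the Multiplier (Procrustes)

For $m\in\mathbb R^p$ define
$$w_l(m)=m_lR_ly_l+\sum_{j\ne l}\frac{m_j}{\lambda_l-\lambda_j}R_lb_j.$$

**Lemma 3.3.** *Suppose $A\in\Omega$ and (2.5) holds. If the differential of a function $g$ at $A$ is $\langle H(M),\dot\Lambda\rangle$, then for every $l$,*
$$\|\nabla g\|\gtrsim\|Py_l\|\,\|Pw_l(Me_l)\|.$$
*Moreover $\|Pw_l(m)\|\gtrsim|m_l|\,\|Py_l\|$ for every $m$.*

*Proof.* For $j\ne l$ we have $R_ly_j=(R_lb_j-y_j)/(\lambda_l-\lambda_j)$. Substitute this in (2.2). The terms $M_{jl}\,y_j^TEy_l/(\lambda_l-\lambda_j)$ cancel in pairs, leaving
$$\nabla g=\operatorname{sym}\sum_lPw_l(Me_l)\,(Py_l)^T.$$

The vectors $PR_lb_j$, followed by the vectors $PR_ly_l$, form a chain. By (2.5), the equation $QT=QA$ defines an operator $T$ on its span, with $\|T\|\le n^C$. It satisfies
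$$(T-\lambda_l)PR_lb_j=0,\qquad(T-\lambda_l)Pw_l(m)=m_lPy_l.$$
This proves the second assertion.

Let $\pi$ be the polynomial of degree less than $2p$ with $\pi(\lambda_j)=\delta_{jl}$ and $\pi'(\lambda_j)=0$ for all $j$. Then $\|\pi(T)\|\le n^C$, and $\pi(T)(\nabla g)\pi(T)^T$ is the $l$th symmetrized term of the sum. That term has Frobenius norm at least $\|Py_l\|\|Pw_l(Me_l)\|/\sqrt2$. ∎

For $g=\lambda_i$, the relevant matrix is $M_i=H^{-1}(e_ie_i^T)$. At $A=A_0$ and $\varepsilon=0$ we have $H(M)=\operatorname{sym}\bigl((I+\frac2p\mathbf 1\mathbf 1^T)M\bigr)$. Substitution verifies that
$$M_i=e_ie_i^T-\frac{e_i\mathbf 1^T+\mathbf 1e_i^T}{2p}+\frac{\mathbf 1\mathbf 1^T}{3p^2}.$$
All diagonal entries of $M_i$ are positive. For fixed $l$, the vector $M_ie_l$ is a nonzero multiple of $e_i-\alpha_i\mathbf 1$, where
$$\alpha_i=\frac2{3p}\quad(i\ne l),\qquad\alpha_l=\frac{3p-2}{3p(2p-1)}.$$
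Since $\sum_i\alpha_i<1$, the vectors $M_1e_l,\dots,M_pe_l$ are linearly independent.

We fix $\varepsilon$ so small that positivity and independence persist. They then hold uniformly on $\Omega$ for $n\ge C$. In particular, Lemma 3.3 gives
$$\|\nabla\lambda_i\|\gtrsim\|Py_l\|^2\qquad\text{for all }i,l.\tag{3.9}$$

#### 3.3.2. Newton Systems (Procrustes)

Estimate (3.9) alone would leave room for cubic convergence. The independence of the vectors $M_ie_l$ gives a stronger estimate for all but one eigenvalue.

**Theorem 3.4.** *Let $p\ge2$, $n\ge Csk$, and $\tau=2(3/2)^{1/p}$. Consider the random Procrustes problem centered at (3.8). Every $(k,s)$-algorithm whose shifts satisfy $\|\Sigma\|\le n$ has error at least $n^{-Csk^2\tau^k}$ with probability at least $1-1/n$.*

*Proof.* Let $v_l$ be the product of the $p$ singular values of $PR_lB$. Initially $v_l\ge c$, and always $\|Py_l\|\ge cv_l$. By (2.6), a product gives $v_l^+\gtrsim v_l$.

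Consider a Newton system whose shift has eigenvalues $\sigma_1,\dots,\sigma_p$. Append to the chain of Lemma 3.3 the columns of $P\Delta$, taken in an eigenbasis of $\Sigma$. The result is a chain because $\|\Sigma\|\le n$. So $T$ extends to its span with $\|T\|\le n^C$. The column space $\mathcal X$ of $P\Delta$ is $T$-invariant, and the eigenvalues of $T|_{\mathcal X}$ form a sublist of the $\sigma_i$.

Project an orthonormal basis of $\mathcal X$ onto the orthogonal complement of the range of $PR_lB$. The resulting volume equals $v_l^+/v_l$, as one sees by computing the joint volume of the two families in either order. Since $T-\lambda_l$ annihilates the range of $PR_lB$,
$$|\det(T-\lambda_l)|_{\mathcal X}|\le n^C\,v_l^+/v_l.$$
Thus
$$v_l^+\gtrsim v_l\prod_i\min(1,|\lambda_l-\sigma_i|).\tag{3.10}$$

Next fix $l$ and two indices $i\ne i'$. The plane spanned by $M_ie_l$ and $M_{i'}e_l$ contains a unit vector $m$ with $m_l=0$. Its coefficients in these two vectors are bounded by $C$. For this $m$ we have $w_l(m)=R_lB\xi$, where $\xi\perp\xi_l$ and $\|\xi\|\ge c$. Hadamard's inequality gives $\|Py_l\|\|Pw_l(m)\|\ge cv_l$. By Lemma 3.3, at least one of $\lambda_i,\lambda_{i'}$ has gradient $\gtrsim v_l$. Hence
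$$\|\nabla\lambda_i\|\gtrsim v_l\quad\text{for all but at most one }i,\qquad\|\nabla\lambda_i\|\gtrsim v_l^2\quad\text{for all }i,\tag{3.11}$$
where the second estimate comes from (3.9).

We maintain numbers $D_l$ with $v_l\ge e^{-D_l}$ just before each system, starting from $D_l=Cs\log n$. At the $j$th system, apply (3.11) to an index attaining $D=\min_lD_l$. Set $\chi_i=2$ for the exceptional index, chosen arbitrarily if there is none, and $\chi_i=1$ otherwise. Let $\mu_i$ count the eigenvalues of $\Sigma$ in $\mathcal I_i$. Lemma 2.3 and (3.10) allow the update
$$D_i^+=D_i+\chi_i\mu_iD+Csj\log n.\tag{3.12}$$

This use of Lemma 2.3 needs care, because $D$ depends on the earlier exceptional indices as well as on the answers. There are at most $p^{j-1}$ lists of such indices. For each list, $D$ is determined by the answers. We apply the lemma to every list and to both gradient thresholds, with $t=n^{-C}p^{-j}$. The total failure probability stays within the allowance of §2.5, and the last term of (3.12) absorbs the factor $p^{-j}$.

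Now $D_i^+\le(1+\chi_i\mu_i)D_i+Csk\log n$. We have $\sum_i\mu_i\le p$, and for integers $\mu\ge0$ we have $1+\mu\le2^\mu$ and $1+2\mu\le\frac32 2^\mu$. Therefore
$$\prod_i(1+\chi_i\mu_i)\le\tfrac32\,2^p=\tau^p.$$
For some $l$, the product of the $k$ successive factors $1+\chi_l\mu_l$ is thus at most $\tau^k$. For this $l$, the final $D_l$ is at most $Csk^2\tau^k\log n$. Finally $\|\hat Y-Y\|\ge\|Py_l\|\ge cv_l$. ∎

Newton's method attains order $2$ on this problem, by the upper bound argument of Theorem 3.1.

#### 3.3.3. Sylvester Equations (Procrustes)

A Newton system adjusts its right side within $\mathcal S$ to satisfy the constraints. A Sylvester equation must have its right side fixed in advance. The algorithm then has to guess the eigenvectors of $\Lambda$ as well as its eigenvalues.

**Theorem 3.5.** *Let $p\ge6$ and $n\ge Csk$. Let $\tau>1$ solve $(\tau-1)^2\tau^{\lfloor p/2\rfloor-2}=16$, so that $\tau=1+O(\log p/p)$. Consider the random Procrustes problem centered at (3.8). Every $(k,s)$-algorithm whose Newton systems are all Sylvester equations has error at least $n^{-Csk\tau^k}$ with probability at least $1-1/n$. One such algorithm has error at most $n^{-c(p+1)^{k/(2p)}}$ for all $A\in\Omega$.*

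*Proof of the upper bound.* Apply Shamanskii's method [15] to $f(\Sigma)=Y(\Sigma)^TY(\Sigma)-I$, starting from $\Lambda_0$. One Sylvester equation evaluates $f$. The derivative of $f$ is determined by the matrices $Y(\Sigma)^T(A-\sigma_i)^{-1}Y(\Sigma)$, where the $\sigma_i$ are the eigenvalues of $\Sigma$. These cost $p$ further equations, one for each column of $Y(\Sigma)$.

Take $p$ Newton steps with this derivative frozen. If the error at the start of the cycle is $\epsilon$, each step multiplies the error by at most $C\epsilon$. A cycle of $2p$ equations thus replaces $C\epsilon$ by $(C\epsilon)^{p+1}$. Initially $\epsilon\le C/n$. A final equation supplies the output $Y(\Sigma)$. ∎

*Proof of the lower bound.* Diagonalizing the shifts splits the equations into $pk$ solves of the form $(A-\sigma)x=r$. We let the algorithm make these one at a time. Each is itself a Sylvester equation, so §2 applies.

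Fix $l$, and call a solve *near* if $\sigma\in\mathcal I_l$. The argument for (3.5) gives
$$\|P^+u\|\gtrsim\min(1,|\lambda_l-\sigma|)\,\|Pu\|\qquad(u\in\operatorname{range}R_lB).\tag{3.13}$$
So every query other than a near solve shrinks $\|Py_l\|$ and the singular values of $PR_lB$ by at most a factor $n^C$. A near solve changes $P$ by rank at most one, so
$$\mathrm{sv}_i(P^+R_lB)\ge\mathrm{sv}_{i+1}(PR_lB).\tag{3.14}$$

Put $i_0=\lceil p/2\rceil+2$ and $\beta=\mathrm{sv}_{i_0}(PR_lB)$. For a near solve that enlarges $\mathcal V$, we construct an $\mathbb R^n$-valued rational function $\rho(\lambda_l,\xi_l)$, known before the answer, such that
$$\|P^+y_l\|\gtrsim\|\rho\|,\qquad\max_a\|\nabla\rho_a\|\gtrsim\beta^2\|Py_l\|.\tag{3.15}$$

Without changing $\mathcal V^+$, we may take $r$ to be a unit vector orthogonal to $(A-\sigma)\mathcal V$. Then $\|x\|\le C$ and $\|Px\|\ge c$, so $\|Qx\|\gtrsim1$ by (2.5).

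For $t\in\mathcal I_l$, let $\Pi(t)$ project onto the orthogonal complement of $(A-t)\mathcal V+\operatorname{span}r$. This sum is direct, because $(A-t)(A-\sigma)$ is positive definite. So $\Pi$ is rational of degree at most $2n$, has no pole on $\mathcal I_l$, and is known before the answer. Set $\rho=\Pi(\lambda_l)B\xi_l$.

Write $y_l=v+\alpha x+P^+y_l$ with $v\in\mathcal V$. Then
$$b_l=(A-\lambda_l)v+\alpha r+\alpha(\sigma-\lambda_l)x+(A-\lambda_l)P^+y_l.$$
Applying $Q$ gives $|\alpha(\sigma-\lambda_l)|\le n^C\|P^+y_l\|$. Applying $\Pi(\lambda_l)$ then gives the first half of (3.15).

For $\nu\in\mathbb R^n$, first-order eigenvector perturbation shows that $\nu^T\rho$ has differential $\langle\operatorname{sym}(de_l^T),\dot\Lambda\rangle$, where
$$d_l=\nu^T\Pi'(\lambda_l)b_l,\qquad d_j=\frac{\nu^T\Pi(\lambda_l)b_j}{\lambda_l-\lambda_j}\quad(j\ne l).$$
For every $\xi$ we have $\operatorname{dist}(B\xi,(A-\lambda_l)\mathcal V)\ge c\|PR_lB\xi\|$. Adjoining $r$ and deleting the column $b_l$ each shift the singular values by at most one place. Hence $\|d\|\ge c\beta\|\nu\|$ on a space of vectors $\nu$ of dimension $i_0-2$.

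Put $M=H^{-1}\operatorname{sym}(de_l^T)$ and $m=Me_l$. Since $H^{-1}\succeq c$, we have $d^Tm\ge c\|d\|^2$. Thus $\|m\|\ge c\beta\|\nu\|$, and these vectors $m$ fill a subspace of dimension $i_0-2$.

The hyperplane $m_l=0$ contains a subspace of dimension $i_0-1$ on which $\|Pw_l(m)\|\ge c\beta\|m\|$. Since $2i_0-3>p$, the two subspaces share a nonzero vector. For the corresponding unit vector $\nu$, Lemma 3.3 gives $\|\nabla(\nu^T\rho)\|\gtrsim\beta^2\|Py_l\|$. This proves (3.15).

Let $N=Csk\log n$ be large enough that $e^{-N}$ accounts for all factors $n^{-C}$ lost in the run. Put $b=p-i_0=\lfloor p/2\rfloor-2$. Define $a_0=N$, $D_j=N$ for $j\le0$, and
$$a_{j+1}=a_j+2D_{j-b}+3N,\qquad D_{j+1}=D_j+2a_j+N.$$
We claim that, while exactly $j$ near solves have been made,
$$\|Py_l\|\ge e^{-a_j},\qquad\mathrm{sv}_p(PR_lB)\ge e^{-D_j}.$$
This holds for $j=0$. If it holds through $j$, then (3.14) gives $\beta\ge e^{-D_{j-b}-N}$. At the next near solve, apply Lemma 2.3 to the coordinates of $\rho$, with target value zero. With (3.15), this gives the first bound for $j+1$. Next apply Lemma 2.3 to $\lambda_l$, with target value $\sigma$. With (3.9) and (3.13), this gives the second.

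Since $(\tau-1)^2\tau^b=16$, induction gives
$$a_j\le C_3N\tau^j,\qquad D_j\le\frac{4C_3N}{\tau-1}\,\tau^j$$
for a large constant $C_3$, the latter for all $j\ge-b$. These estimates hold for all $l$ at once. The intervals $\mathcal I_l$ are disjoint, so some $l$ has at most $k$ near solves. For that $l$, $\|\hat Y-Y\|\ge\|Py_l\|\ge e^{-a_k}$. ∎

## 4. Insights and Earlier Work

### 4.1. Metrics, Multipliers, and Memory

The Euclidean and canonical Newton equations, the reduced Hessian method, and sequential quadratic programming are compared in [9]. For quadratic objectives, each solves a system of the form (2.3). The choice of geodesic or projection affects only the free computation between queries. So does minimization over the span of all previous iterates. Theorem 3.1 covers all combinations of these devices.

To translate the bounds into statements about order, take $n=\lceil Csk\rceil$ and let $k\to\infty$. Theorem 3.1 then excludes any error estimate $\exp(-c\tau^k)$ with $\tau>2$ whose constants and radius of convergence are independent of $n$. This remains true if $s$ grows subexponentially in $k$. The other theorems translate in the same way.

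Nguyen [13] studies cubically convergent generalizations of the Rayleigh quotient iteration. For general quadratics with $p\ge2$, our bound shows that a cubic iteration in our model needs more than one Newton system per step. Two systems already give Newton's method order four. The Grassmann trace problem of [9] is outside our hypotheses, since there $B=0$ and $A-\Lambda$ is singular.

### 4.2. Lower Bounds for Iterations

Maximal orders of iterations with memory were studied by Brent, Winograd, and Wolfe [6] and by Woźniakowski [19]. Arjevani, Shamir, and Shiff [2] prove a $\log\log(1/\epsilon)$ lower bound for deterministic second-order methods on strongly convex functions. These results concern oracles that return function values and derivatives. As noted in [2], an oracle that returns the Hessian gives no useful bound for quadratics.

For quadratic problems, lower bounds are known when only products are allowed. They cover eigenvectors [17], linear systems [4], and the trust-region subproblem [8]. We know of no earlier lower bound for the problems of §2.1 that counts Newton or Sylvester equations.

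The idea of following the conditional law of a random matrix through adaptive queries is used in [4, 17]. Polynomial Jacobians along affine leaves, as in Lemma 2.1, occur in the decomposition of measures along transport rays [7]. The net argument of Lemma 2.2 is of the kind used to prove eigenvector delocalization [14].

### 4.3. Interpolation and the Procrustes Problem

The ideas behind our upper bounds are classical. The limiting order $1+\sqrt2$ appears in interpolatory line searches [3, 18] and in subspace methods for eigenvalue optimization [12]. The contribution of Theorem 3.2 is that no choice of shifts, right sides, or side conditions does better on the sphere. Reusing a derivative is due to Shamanskii [15], and its efficiency was analyzed by Brent [5].

Trust-region solvers often reuse one factorization for many right sides [1, 10]. We count each right side separately, so our theorems do not bound the number of factorizations or arithmetic operations.

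Shu [16] proves that the unbalanced Procrustes problem is NP-hard. Our instances are globally easy, since (2.1) certifies the minimizer. The bounds here concern the cost of refining a solution that is already approximately known.

## 5. Conclusions

In high dimension, the Newton method of [9] has the optimal order per Newton system for general quadratics on $V_{n,p}$ whenever $p\ge2$. The sphere is the one exception, and there the optimal order is $1+\sqrt2$.

For the Procrustes problem with bounded shifts, the special form of the Hessian can raise the order by at most $O(1/p)$. Replacing Newton equations by Sylvester equations lowers it to $1+\Theta(\log p/p)$. For fixed $p\ge2$, we have not determined the exact Procrustes order in either model.

## References

[1] H. Al Daas and N. I. M. Gould, *Extended-Krylov-subspace methods for trust-region and norm-regularization subproblems*, arXiv:2511.11135, 2025.

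[2] Y. Arjevani, O. Shamir, and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Math. Program., 178 (2019).

[3] J. Barzilai and A. Ben-Tal, *Nonpolynomial and inverse interpolation for line search: Synthesis and convergence rates*, SIAM J. Numer. Anal., 19 (1982).

[4] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, Proc. COLT, 2020.

[5] R. P. Brent, *Some efficient algorithms for solving systems of nonlinear equations*, SIAM J. Numer. Anal., 10 (1973).

[6] R. Brent, S. Winograd, and P. Wolfe, *Optimal iterative processes for root-finding*, Numer. Math., 20 (1973).

[7] L. Caffarelli, M. Feldman, and R. McCann, *Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs*, J. Amer. Math. Soc., 15 (2002).

[8] Y. Carmon and J. C. Duchi, *Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems*, Proc. NeurIPS, 2018.

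[9] A. Edelman, T. A. Arias, and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998).

[10] N. I. M. Gould, D. P. Robinson, and H. S. Thorne, *On solving trust-region and other regularised subproblems in optimization*, Math. Program. Comput., 2 (2010).

[11] J. Indritz, *An inequality for Hermite polynomials*, Proc. Amer. Math. Soc., 12 (1961).

[12] D. Kressner, D. Lu, and B. Vandereycken, *Subspace acceleration for the Crawford number and related eigenvalue optimization problems*, SIAM J. Matrix Anal. Appl., 39 (2018).

[13] D. Nguyen, *Rayleigh quotient iteration, cubic convergence, and second covariant derivative*, arXiv:1908.00639.

[14] M. Rudelson and R. Vershynin, *No-gaps delocalization for general random matrices*, Geom. Funct. Anal., 26 (2016).

[15] V. E. Shamanskii, *A modification of Newton's method*, Ukrainian Math. J., 19 (1967).

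[16] K. Shu, *The unbalanced Procrustes problem is NP-hard*, arXiv:2612.01913, 2026.

[17] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. STOC, 2018.

[18] A. Tamir, *Rates of convergence of a one-dimensional search based on interpolating polynomials*, J. Optim. Theory Appl., 27 (1979).

[19] H. Woźniakowski, *Generalized information and maximal order of iteration for operator equations*, SIAM J. Numer. Anal., 12 (1975).
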